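# Limits on predicting spike time correlations from the linear response of single cells

Claude

*Autonomous unpublished manuscript*

## Abstract

Correlations in neuronal networks are often predicted from the wiring together with three single-cell statistics: the firing rate, the power spectrum, and the linear response function. Trousdale, Hu, Shea-Brown and Josić gave such a formula for general integrate-and-fire cells. We ask how much better any method can do when these statistics are known to an arbitrarily small, but nonzero, relative error. We work in the regime of low noise and low firing rate, and allow an arbitrary spike-generating current.

We construct a cell whose statistics match those of a leaky integrate-and-fire cell at all frequencies and over any bounded range of operating points, but whose response to a synaptic input differs at second order. These two cells are the extremes among matching low-noise cells in a normalized class. For a connected pair with a sparsely firing presynaptic cell, this determines the smallest possible worst-case error in the area under the cross-correlation function. In the limit of a weak synapse and a long range of lags, the worst-case error of the formula can be reduced by the factor $2(1+\tau_S/\tau_m)^2$ and no more. Here $\tau_S$ is the synaptic time constant and $\tau_m$ is the membrane time constant of the leaky cell.

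We also construct a precisely balanced feedforward network, read out by a perfect integrator, whose interaction matrix has arbitrarily small norm. Exchanging the two cell types changes a correlation coefficient in this network from nearly $1$ to nearly $-1$.

## Author summary

Suppose that we know how a circuit is wired, and have measured how each cell responds to steady currents and to small fluctuations around them. Can we predict which cells will fire together? We describe two model neurons that such measurements cannot separate at a prescribed precision. One integrates its input slowly and fires promptly. The other integrates quickly and fires after a random delay. They respond differently to synaptic pulses, and in a balanced circuit this difference can decide the sign of a correlation. For a pair of rarely firing cells, we find exactly how much uncertainty the measurements leave.

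## Introduction

Simultaneous recordings show which neurons tend to fire together. A central task for theory is to explain these correlations from the properties of the cells and their connections. Building on [2, 3], Trousdale et al. [1] proposed the approximation

$$
\tilde{\mathbf C}\approx(\mathbf I-\tilde{\mathbf K})^{-1}\,\tilde{\mathbf C}^0\,(\mathbf I-\tilde{\mathbf K}^*)^{-1},\qquad \tilde{\mathbf K}_{ij}=\tilde A_i\tilde J_{ij},\tag{1}
$$

for the cross-spectra of a network of general integrate-and-fire (IF) cells with $\|\tilde{\mathbf K}\|_2<1$. Here $J_{ij}$ is a synaptic kernel. Each cell enters only through its rate, its power spectrum $\tilde C^0$ and its response function $\tilde A$, which we call its *linear data*. The authors suggest that Eq. (1) could therefore be used with measurements from real neurons. They also point out that it omits nonlinear terms in each cell's response.

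Such terms can be approximated when the full cell model is known, by second-order response theory [4], loop expansions [5], or level-crossing methods [6]. There are also reasons to hope that linear data suffice. Ostojic and Brunel [7] built an accurate nonlinear approximation from the response function and the rate curve. Wakhloo and Mizera [8] recently derived formulas like Eq. (1) for large random networks, in which the details of the cell model drop out.

Here we determine a limit on all methods that use linear data of finite precision. We first bound the nonlinear response of a low-noise IF cell above and below in terms of its linear response. We then construct two low-rate cells with matching data, one approaching each bound. This gives the optimal worst-case error for a sparsely driven pair. It also gives a balanced feedforward network in which the data do not determine the sign of a nearly perfect correlation.

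## Network model and linear response theory

### Network model

We use the IF model of [1], with rest and reset at $0$ and threshold at $1$:

$$
dV=\big(f(V)+Dx(t)\big)\,dt+\sqrt{2D}\,dB,\qquad f(v)=-v/a+\psi(v).\tag{2}
$$

The Brownian motions $B$ are independent between cells. Each spike is followed by a fixed refractory period $\tau_{\rm ref}>0$. A cell is *admissible* if $0<a\le1$, $0<D\le1/2$, and $\psi$ is smooth, bounded on $(-\infty,1]$, and nonnegative below reset. The leaky (LIF, $\psi=0$) and exponential IF models are of this form. Our unit of time is the membrane time constant $\tau_m$ of a reference LIF cell, which has $a=1$.

In the notation of [1], with $\theta=v_{\rm th}-v_{\rm r}$, we have $2aD=\sigma^2/\theta^2$, and $x$ is the synaptic current multiplied by $2\theta/\sigma^2$. We let thresholds vary between cells. Scaling $\theta$ and $\sigma$ together then makes the same $x$ represent the same current in every cell. The ratio of this current to $\sigma$ is $x\sqrt{aD/2}$, so bounded inputs are weak relative to the noise when $D$ is small.

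A presynaptic spike at time $0$ contributes $Wh(t)$ to $x$, where

$$
h(t)=t\,\tau_S^{-2}e^{-t/\tau_S},\qquad t\ge0.
$$

We also use the filters $\chi_a(t)=a^{-1}e^{-t/a}$ and $\chi=\chi_1$. All kernels vanish for $t<0$.

### Linear response of individual cells

Let $N(I)$ be the spike count in an interval $I$. Let $R[x]$ be the trial-averaged rate of a cell that has received the input $x$ since time $-\infty$. A constant input $\mu$ sets the operating point. The linear data are the rate $r(\mu)$, the spectrum $\tilde C^0(\omega;\mu)$ and the response function $\tilde A(\omega;\mu)$, where $\omega$ is angular frequency. We write $r=r(0)$, and $A$ for the response kernel at $\mu=0$.

Our reference values are the *nominal data*

$$
r(\mu)=re^\mu,\qquad \tilde C^0(\omega;\mu)=re^\mu,\qquad \tilde A(\omega;\mu)=\frac{re^\mu}{1+i\omega}.\tag{3}
$$

They describe the LIF cell as $D\to0$. An admissible cell is *$\delta$-matched* if $D\le\delta$, $r\le\delta$, and each equality in Eq. (3) holds to within $\delta re^\mu$ for all real $\omega$ and all $|\mu|\le1/\delta$.

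The nominal data are thus a possible outcome of measuring any $\delta$-matched cell with relative precision $\delta$. This measurement supplies more than Eq. (1) uses, since it covers a whole range of operating points.

### Measures of spike time correlation

We write $\mathbf C_{ij}(t)$ for the cross-correlation function, and $\rho(T)$ for the correlation coefficient of two spike counts over $[0,T]$.

A *sparse source* is a fixed LIF cell with refractory period $1$, slowed down by a factor $\ell$. Its interspike intervals exceed $\ell$, and its rate $\nu$ is proportional to $1/\ell$. Let such a source, cell 1, drive an admissible cell 2 with weight $W$. The normalized area under their cross-correlation function is (see Methods)

$$
Q=\lim_{\ell\to\infty}\frac1{\nu r}\int_0^T\mathbf C_{21}(t)\,dt=\frac1r\int_0^T\big(R[Wh](t)-r\big)\,dt.\tag{4}
$$

For this pair Eq. (1) reads $\mathbf C_{21}=\mathbf K_{21}*\mathbf C^0_{11}$. With the nominal data it predicts

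$$
Q_{\rm lin}=W\int_0^T\chi*h\,dt.
$$

## Results

We begin with single cells, and then turn to pairs and to larger networks. All proofs are in Methods.

### Nonlinear response of single cells

Given a linear filter and an exponential nonlinearity, one can apply either of them first. At low noise, the true response lies between the two results.

**Theorem 1.** *Let $x$ be bounded and vanish for $t<0$. Let $I\subset[0,T]$ be an interval, and put $\|x\|^2=\int_0^Tx^2dt$. Every admissible cell satisfies*

$$
e^{-D\|x\|^2/4}\int_I e^{A*x/r}\,dt\;\le\;\frac1r\int_IR[x]\,dt\;\le\;\int_I\Big(1+\frac{A*(e^x-1)}{r}\Big)dt+C\sqrt D\log\frac1D .\tag{5}
$$

*The constant $C$ depends only on $I$, $T$, $\sup|x|$ and $\tau_{\rm ref}$.*

In particular, $C$ does not depend on $\psi$ or on the firing rate. Our main construction shows that both bounds are approached by cells with matching data.

**Theorem 2.** *For every $0<\delta<1$ there are two $\delta$-matched cells with the same rate $r$, whose responses $R_-$ and $R_+$ satisfy*

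$$
\Big|\int_I\Big(\frac{R_-[x]}r-e^{\chi*x}\Big)dt\Big|\le\delta,\qquad
\Big|\int_I\Big(\frac{R_+[x]}r-\chi*e^{x}\Big)dt\Big|\le\delta .\tag{6}
$$

*These bounds hold for every interval of length at most $1$, and every input on $\mathbb R$ whose magnitude and Lipschitz constant are at most $1/\delta$. The first cell is an LIF cell.*

We call the second cell the *delayed cell*. It has a fast membrane and a narrow potential well just below threshold. Its voltage reaches the well at a rate close to $re^{x(t)}$, and stays there for a nearly exponential time of mean $1$ before the spike. To first order, this delay has the same effect as the membrane filter of the LIF cell. Since spikes are rare, it has almost no effect on the rate or the spectrum.

Equation (6) is uniform in the input. It therefore also describes how the two cells respond to any presynaptic spike train with a refractory period, once $\delta$ is small.

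### The best possible prediction for a pair of cells

A method that accepts data of relative precision $\delta$ may be handed the nominal data. For a fixed circuit, its estimate of $Q$ is then some function $P(r)$. Its worst-case error is therefore at least

$$
e_\delta=\inf_P\ \sup_{\delta\text{-matched cells}}|P(r)-Q|.
$$

**Theorem 3.** *Fix $W\ne0$ and $\tau_S,T>0$, and set*

$$
Q_-=\int_0^T\big(e^{W\chi*h}-1\big)dt,\qquad Q_+=\int_0^T\chi*\big(e^{Wh}-1\big)dt .
$$

*Then $Q_{\rm lin}<Q_-<Q_+$. As $\delta\to0$, the infimum and supremum of $Q$ over $\delta$-matched cells tend to $Q_-$ and $Q_+$, and*

$$
e_\delta\to\tfrac12(Q_+-Q_-).
$$

*The estimate $\frac12(Q_++Q_-)$ attains this limit, while the worst-case error of Eq. (1) tends to $Q_+-Q_{\rm lin}$. Letting $T\to\infty$ and then $W\to0$,*

$$
\tfrac12(Q_+-Q_-)\sim\frac{W^2}{16\,\tau_S(1+\tau_S)^2},\qquad Q_+-Q_{\rm lin}\sim\frac{W^2}{8\,\tau_S}.\tag{7}
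$$

For these cells, Eq. (1) already has the best possible order of accuracy in $W$. Its constant can be improved by exactly $2(1+\tau_S/\tau_m)^2$. With the excitatory and membrane time constants used in [1], 10 ms and 20 ms, this factor is $4.5$. The example meets the conditions given in [1], since both $\|\tilde{\mathbf K}\|_2$ and the ratio of input to noise tend to zero with $\delta$.

Slow synapses shrink the unavoidable error in Eq. (7) like $\tau_S^{-3}$. Fast synapses make it unbounded: for fixed $W>0$, we have $Q_-\le e^W-1$, whereas $Q_+\to\infty$ as $\tau_S\to0$.

### Correlations in a precisely balanced network

A network can cancel the linear part of the response and leave only the part that the data miss. Let a sparse source drive $M$ excitatory and $M$ inhibitory relay cells, each with weight $W$. The relays project to one target, with the same kernel $h$ and weights of equal size and opposite sign. The target is a perfect integrator: its drift does not depend on voltage, and it has no refractory period.

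With nominal data for the relays, the paths from source to target cancel in Eq. (1), and the predicted correlation is zero.

**Theorem 4.** *Fix $W\neq0$, $\tau_S>0$ and $0<\delta<1$. There are a network of this form and a window $T$ with the following properties.*

1. *All relays are $\delta$-matched with the same rate $r$, and $\|\tilde{\mathbf K}(\omega)\|_2\le\delta$ for all $\omega$.*
2. *The source and target have $\rho(T)>1-\delta$.*
3. *After the cell types of the excitatory and inhibitory relays are exchanged, property 1 still holds and $\rho(T)<-1+\delta$.*

The two networks have the same wiring, weights, source, target and nominal data. Any prediction made from these has error at least $1-\delta$ on one of them. The constant prediction $\rho=0$ has error at most $1$, so this bound is optimal up to $\delta$.

## Discussion

Equation (1) is known to omit nonlinear terms [1, 5]. We have shown that, for general IF cells, these terms cannot be recovered from linear data of finite precision, even when the data cover a wide range of operating points. The missing information is whether the cell's temporal filtering takes place before or after its nonlinearity. By Eq. (6), the response to a brief pulse of finite amplitude would separate our two cells.

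Several ingredients have precedents. The expression $re^{A*x/r}$ is the cascade of [7] for an exponential rate curve. It is also the logarithmic susceptibility approximation of escape theory [9], and is related to escape-rate models of the LIF cell [10]. It is well known in system identification that a linear measurement does not separate the filters before and after a static nonlinearity [11]. IF models matched in rate and variability were compared in [12], and the recovery of a drift from exit times was studied in [13]. Our contributions are the bounds in Eq. (5), the realization of both extremes by IF cells with matching data, and the resulting limits on prediction.

The results are asymptotic in noise and rate. The delayed cell uses a sharply varying current, and we do not claim that it is typical. If a cell is known to belong to a small parametric family, better predictions may be possible. The matching upper bound in Theorem 3 concerns isolated presynaptic spikes and the normalization in Eq. (2). Theorem 4 uses many relays, a long window and a nearly noiseless target. It does not conflict with [8], where the weights are random and vanish with network size. We have not determined the optimal error at high firing rates.

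## Methods

Below, $C$ and $\kappa$ denote positive constants that may change from line to line. We use Girsanov's theorem, Dynkin's formula and the comparison theorem for one-dimensional diffusions.

**Loss of memory and derivation of Eq. (4).** Fix an admissible cell and a bound on its input. The state of the cell is its voltage or its remaining refractory time. Itô's formula gives $\frac d{dt}\mathbf EV^2\le-\kappa\mathbf EV^2+C$.

From any bounded set of states, the cell reaches the non-refractory state $V=0$ within time $\tau_{\rm ref}+1$ with probability bounded below. Now apply the Gaussian lower bound for a diffusion with bounded drift killed outside $(-2,1)$. It shows that the law at time $\tau_{\rm ref}+2$ dominates a fixed multiple of Lebesgue measure on $[-1,0]$.

By Harris' theorem in the form of [14], such a drift inequality and minorization make the transition kernel a strict contraction in a weighted total variation norm. The norm and the contraction factor depend only on the constants in these two conditions. The cell therefore forgets its initial state uniformly over the inputs, and $R[x]$ is well defined.

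The quantity $\mathbf C_{21}(t)/\nu$ is the rate of cell 2 given a source spike at $0$, minus its mean rate. Given that spike, the input on $[-\ell/2,T]$ differs from $Wh$ by $o(1)$ in $L^2$ as $\ell\to\infty$. By Girsanov's theorem and loss of memory, the conditional mean count in $[0,T]$ tends to $\int_0^TR[Wh]\,dt$. At a typical time the last source spike is remote, so the mean rate tends to $r$. This proves Eq. (4).

**Expressions for the linear data.** At operating point $\mu$, let $U'=-f-D\mu$. The mean occupation density of the voltage during one passage from reset to threshold is

$$
g(v)=\frac1D\int_{\max(v,0)}^1e^{(U(z)-U(v))/D}\,dz.\tag{8}
$$

The stationary density outside the refractory period is $r(\mu)g$. Let $u(v)=u(v,\lambda)$ be the Laplace transform of the passage time from $v$ to threshold. It solves $\mathcal Lu=\lambda u$, where $\mathcal L=D\partial_v^2-U'\partial_v$. The interspike interval has transform $p=e^{-\lambda\tau_{\rm ref}}u(0)$. At $\lambda=i\omega$,

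$$
\frac{\tilde C^0}{r(\mu)}=\frac{1-|p|^2}{|1-p|^2}=1+2\operatorname{Re}\frac p{1-p},\qquad
\frac{\tilde A}{r(\mu)}=\frac{D\int gu'\,dv}{1-p},\tag{9}
$$

with the values at $\omega=0$ defined by continuity.

The first formula is the spectrum of a renewal process. For the second, add an input $x$ from time $0$. Extend $u$ by $e^{-\lambda s}u(0)$ to the state with refractory time $s$ remaining. For $\operatorname{Re}\lambda>0$, Itô's formula for $e^{-\lambda t}u$ gives

$$
(1-p)\int_0^\infty e^{-\lambda t}R\,dt=\mathbf Eu(V_0)+D\int_0^\infty e^{-\lambda t}x(t)\,\mathbf E[u'(V_t);\text{ not refractory}]\,dt .
$$

The first-order term in $x$ is Eq. (9). Since $\int gu'=-\int g'u$, the numerator there is bounded on $\operatorname{Re}\lambda\ge0$. It vanishes at $\lambda=0$, cancelling the only zero of $1-p$. The quotient is thus bounded and analytic in the right half-plane, and convolution with $A$ acts on $L^2$ as the Fourier multiplier $\tilde A$.

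We also need a spectral representation of $w=u'/u$ (compare [15]). Let $\mathcal L_v$ be the generator killed at $v$, which is self-adjoint for the weight $e^{-U/D}$. On $(-\infty,v)$ we have $u/u(v)=1-\lambda(\lambda-\mathcal L_v)^{-1}1$. Also $De^{-U(v)/D}u'(v)=\lambda\int_{-\infty}^ve^{-U/D}u$. The spectral theorem gives

$$
w(v,\lambda)=\int_0^\infty\frac{\lambda s}{\lambda+s}\,\varrho_v(ds)
$$

for a positive measure $\varrho_v$. Hence $\operatorname{Re}w(v,i\omega)$ increases with $|\omega|$, and

$$
|u(v,i\omega)|\text{ is nonincreasing in }|\omega|,\qquad |w(v,i\omega)|\le\sqrt2\,w(v,|\omega|).\tag{10}
$$

**Proof of Theorem 1.** For bounded $y$, put $Z(y)=\sqrt{D/2}\int_0^Ty\,dB$. For the stationary cell without input, define the spike-triggered expectation

$$
\mathbf E_I[\,\cdot\,]=\frac{\mathbf E[N(I)\,\cdot\,]}{r|I|}.
$$

Girsanov's formula and its derivative at zero input give

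$$
\frac1{r|I|}\int_IR[y]\,dt=e^{-D\|y\|^2/4}\,\mathbf E_Ie^{Z(y)},\qquad \frac1{r|I|}\int_IA*y\,dt=\mathbf E_IZ(y).\tag{11}
$$

Apply Jensen's inequality and shrink $I$ to a point. This gives $R[x]\ge r\exp(A*x/r-D\|x\|^2/4)$ almost everywhere on $[0,T]$, which proves the lower bound.

For the upper bound, we first show that if $y\le m$ and $m,k\ge0$, then

$$
\mathbf E_Ie^{kZ(y)}\le C\exp\big(km(1+\sqrt D)+Dk^2\|y\|^2/4\big).\tag{12}
$$

Put $\mu=km$. Write $g_\mu$ and $u_\mu$ for $g$ and $u(\cdot,1)$ at that operating point. By comparison, the probability of a spike in $[0,T]$ under the input $ky$ is at most that under the constant input $\mu$, from the same initial law. The latter is at most

$$
r\tau_{\rm ref}+re^T\int g_0u_\mu\,dv.
$$

Dynkin's formula gives $\int g_\mu u_\mu=1-u_\mu(0)\le1$, and Eq. (8) gives $g_0(v)\le e^{\mu(1-v)}g_\mu(v)$. Therefore

$$
\int_{-\sqrt D}^1g_0u_\mu\,dv\le e^{\mu(1+\sqrt D)}.
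$$

On $v\le0$ we have $f(v)\ge-v$, so $g_0u_\mu e^{v^2/2D}$ is nondecreasing there. A standard Gaussian has less mass on $(-\infty,-1)$ than on $(-1,0)$. Hence the integral over $v<-\sqrt D$ obeys the same bound. Since $N(I)\le1+T/\tau_{\rm ref}$, Eq. (12) now follows from Eq. (11).

Let $b=\sup|x|$. For real $z$, convexity of the exponential gives

$$
y_z:=e^zx-(e^x-1)\;\le\; m_z:=1-e^z+ze^z,\qquad m_z\ge0 .
$$

Take a grid of spacing at most $\sqrt D$ in $[-b-1,b+1]$, with $O(D^{-1/2})$ points. Let $\xi$ be the largest of $0$, $|Z(x)|-b$, and the numbers $Z(y_z)-m_z$ for $z$ in the grid. Equation (12) with $k=D^{-1/2}$ gives $\mathbf E_Ie^{\xi/\sqrt D}\le CD^{-1/2}$. Consequently

$$
\mathbf E_I\xi\le C\sqrt D\log(1/D),\qquad \mathbf P_I(\xi>1)\le CD^{-1/2}e^{-1/\sqrt D}.
$$

If $\xi\le1$, choose a grid point $z$ within $\sqrt D$ of $Z(x)$. By linearity of $Z$,

$$
1+Z(e^x-1)\ge e^z\big(1+Z(x)-z\big)-\xi\ge e^{Z(x)}-CD-\xi .
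$$

By Eq. (12), both $e^{Z(x)}$ and $Z(e^x-1)$ have bounded second moments under $\mathbf E_I$. The event $\xi>1$ therefore contributes $O(\sqrt D)$ to their means. Taking expectations and using Eq. (11) proves the upper bound. ∎

The next four paragraphs prove Theorem 2. Throughout, $b=1/\delta$, and limits are uniform over $|\mu|\le b$.

**Linear data of the leaky cell.** Consider an LIF cell with fixed $a$ and with threshold $c=1-o(D)$. We claim that as $D\to0$, uniformly in $\omega$,

$$
\frac{r(\mu)}{re^\mu}\to1,\qquad \frac{\tilde A}{r(\mu)}\to\frac1{1+ia\omega},\qquad \frac{\tilde C^0}{r(\mu)}\to1,\qquad \min(1,|\omega|)\Big|\frac p{1-p}\Big|\to0 .\tag{13}
$$

Rescaling time reduces this to $a=1$. We use the classical explicit solution [16, 17]. Put $y=(v-D\mu)/\sqrt D$, with values $y_0\to0$ at reset and $y_c\sim D^{-1/2}$ at threshold. For $\operatorname{Re}\lambda>-1$, define

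$$
\Theta(y)=\int_0^\infty t^\lambda e^{yt-t^2/2}dt,\qquad \Phi(y)=\int_0^\infty t^\lambda(t-y)e^{yt-t^2/2}dt .
$$

Then $\Phi'=\lambda\Theta$ and $u=\Phi(y)/\Phi(y_c)$. Since $\mathcal Lu'=(1+\lambda)u'$, Dynkin's formula gives $\int gu'=(u'(c)-u'(0))/(1+\lambda)$. Thus

$$
\frac{\tilde A}{r(\mu)}=\frac{\sqrt D\,\big(\Theta(y_c)-\Theta(y_0)\big)}{(1+\lambda)\Psi},\qquad
\Psi=\int_{y_0}^{y_c}\Theta\,dy+\frac{1-e^{-\lambda\tau_{\rm ref}}}{\lambda}\Phi(y_0).
$$

Laplace's method gives $\Theta(y_c)\sim\sqrt{2\pi}\,y_c^\lambda e^{y_c^2/2}$ and $\Psi\sim\Theta(y_c)/y_c$, locally uniformly in $\operatorname{Re}\lambda>-1$. At $\lambda=0$ we have $\Psi=1/r(\mu)$, so

$$
r(\mu)\sim r_*e^\mu,\qquad r_*=(2\pi D)^{-1/2}e^{-1/(2D)}.
$$

The function $\lambda p/(1-p)=e^{-\lambda\tau_{\rm ref}}\Phi(y_0)/\Psi$ is analytic and real at $0$. It tends to zero locally uniformly, and hence so does its derivative. These facts prove Eq. (13) for bounded $\omega$.

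For $|\omega|\ge1$, Eq. (10) gives $|p(i\omega)|\le|p(i)|\to0$. This proves the last two limits at all frequencies. For real $\lambda>0$, the function $\Phi=\lambda\int_0^\infty t^{\lambda-1}e^{yt-t^2/2}dt$ is log-convex in $y$. Its logarithmic derivative $k$ satisfies $k'+k^2-yk=\lambda$ with $k'\ge0$, so $k\le|y|+\sqrt\lambda$. By Eq. (10),

$$
|\tilde A|/r(\mu)\le C|\omega|^{-1/2}\qquad(|\omega|\ge1),
$$

uniformly for small $D$. This completes the proof of Eq. (13).

**Construction of the delayed cell.** Fix $a$ and $D$ for now, and put $c=1-\eta$. Take a nonzero smooth bump $\beta\ge0$ supported in $[c,c+\eta^2]$, with its height chosen so that

$$
\int_c^{c+\eta^2}e^{\beta}dv=D/\eta .
$$

Set $\psi=D\beta'$. This cell is admissible. Let $\zeta_\mu$ be its passage time from $c$ to $1$ at operating point $\mu$.

On $[c,1]$, the function $\phi=(U-U(c))/D$ equals $-\beta+O(\eta)$. With $S(z,v)=\int_z^ve^\phi$, the function $q=u/u(c)$ solves

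$$
q(v)=1+w(c,\lambda)S(c,v)+\frac\lambda D\int_c^vS(z,v)e^{-\phi(z)}q(z)\,dz .
$$

The coefficient $w(c,\lambda)$ is that of an LIF cell. It is bounded on compact subsets of $\operatorname{Re}\lambda\ge0$, and analytic and bounded in a disc about $0$, uniformly in $\eta$. The following estimates hold on these sets.

We have $S\le2\eta$ and $D^{-1}\int_c^1e^{-\phi}\le2/\eta$, so $q$ is bounded by Gronwall's inequality. Within $[c,c+\eta^2]$ we have $S\le2\eta^2$, so $q=1+O(\eta)$ there. For $z$ in that interval, $S(z,1)=\eta(1+O(\eta))$. The rest of $[c,1]$ contributes $O(\eta^2)$ to the integral. Therefore $q(1)=1+\lambda+O(\eta)$, and

$$
\hat\zeta:=\mathbf Ee^{-\lambda\zeta_\mu}=\frac1{q(1)}\to\frac1{1+\lambda}\qquad(\eta\to0).
$$

Thus $\zeta_\mu$ converges in law, with its first two moments, to an exponential variable of mean $1$. By Eq. (10), $\hat\zeta$ converges uniformly on the whole imaginary axis.

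For each $D$, choose $\eta\le D^2$ so small that the errors in these transforms, moments and distribution functions are at most $D$. From now on $D\to0$ with $a$ fixed.

**Linear data of the delayed cell.** A subscript $L$ denotes the LIF cell with the same $a$ and $D$, and with threshold $c$. Splitting each passage at its first visit to $c$ gives

$$
\frac1{r(\mu)}=\frac1{r_L(\mu)}+\mathbf E\zeta_\mu,\qquad p=p_L\hat\zeta,\qquad u=u_L\hat\zeta\ \text{ on }v\le c,\qquad g=g_L+d .
$$

Here $0\le d\le g$ and $\int d=\mathbf E\zeta_\mu$. In particular, $r(\mu)\sim re^\mu$ and $r\to0$.

At $\lambda=i\omega$, the moment bounds give $|1-\hat\zeta|\le C\min(1,|\omega|)$ and $1-|\hat\zeta|^2\le C\min(1,\omega^2)$. By Eq. (13), $(1-p)/(1-p_L)\to1$ uniformly, and

$$
\frac{\tilde C^0}{r(\mu)}=(1+o(1))\left[\frac{\tilde C_L^0}{r_L(\mu)}+\Big|\frac{p_L}{1-p_L}\Big|^2\big(1-|\hat\zeta|^2\big)\right]\to1 .
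$$

Dynkin's formula for $|u|^2$ gives $2D\int g|u'|^2=1-|p|^2$. By the Cauchy–Schwarz inequality,

$$
\left|\frac{D\int du'}{1-p}\right|^2\le\frac D2\,\mathbf E\zeta_\mu\,\frac{\tilde C^0}{r(\mu)}\to0 .
$$

Equation (9) now gives, uniformly in $\omega$,

$$
\frac{\tilde A}{r(\mu)}\to\frac1{(1+i\omega)(1+ia\omega)}.
$$

This limit is within $a$ of $1/(1+i\omega)$. The delayed cell is therefore $\delta$-matched if $a\le\delta/2$ and $D$ is small enough.

**Nonlinear responses and proof of Theorem 2.** We treat both cells together, with $c=1$ for the LIF cell. Call a cell *charging* from the end of each refractory period until its next visit to $c$. Let $\Lambda^0$ and $\Lambda$ be the mean measures of the beginnings and ends of charging periods. We show that

$$
\frac{\Lambda(I)}r-\int_Ie^{\chi_a*x}dt\to0,\tag{14}
$$

uniformly over $|x|\le b$ and intervals $I$ of bounded length. Again we rescale time so that $a=1$. The argument uses a version of Fortet's first-passage identity [18].

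A charging cell follows the Ornstein–Uhlenbeck process $dO=(-O+Dx)\,dt+\sqrt{2D}\,dB$. Let $G_t(s,v)=\mathbf P(O_t>c\mid O_s=v)$. Apart from its jumps, the process $s\mapsto G_t(s,V_s)\mathbf 1\{\text{charging}\}$ is a martingale, and it vanishes at $s=t$. With $L=1/D$, taking expectations gives

$$
\int_{t-L}^tG_t(s,c)\,\Lambda(ds)=\mathbf E\big[G_t(t-L,V_{t-L});\text{ charging}\big]+\int_{t-L}^tG_t(s,0)\,\Lambda^0(ds).\tag{15}
$$

Write $\bar F$ for the standard Gaussian tail. The explicit mean and variance of $O$ give three uniform estimates.

(a) $G_t(s,0)\le CDr_*$ for all $s<t$, and $G_t(t-L,v)\le CDr_*$ for all $v\le c$.

(b) $G_t(t-L,v)=(1+o(1))\,Dr_*e^{\chi*x(t)}$ for $|v|\le1$.

(c) $G_t(s,c)=\bar F\big((1+O(D))\sqrt{\tanh((t-s)/2)/D}\,\big)$.

Fix $\epsilon>0$. Since $\int_0^\infty\bar F(\sqrt{z/2})\,dz=1$, estimate (c) implies

$$
\int_s^{s+\epsilon}G_t(s,c)\,dt\sim D,\qquad G_t(s,c)\le e^{-\kappa/D}\quad\text{for }t\ge s+\epsilon.\tag{16}
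$$

Refractoriness gives $\Lambda^0[t-L,t]\le CL$, so by (a) the right side of Eq. (15) is at most $CDr_*L$. Integrating in $t$ and using Eq. (16) shows that $\Lambda$ gives mass at most $Cr_*L$ to any unit interval.

By comparison, the length of a non-charging period is conditionally dominated by a variable of bounded mean: the refractory period, plus $\zeta_{-b}$ for the delayed cell. The probability of not charging at a given time is therefore at most $Cr_*L\to0$. It follows that $\Lambda^0[t-L,t]\le Cr_*L^2\to0$. Itô's formula gives $\mathbf E\min(V,0)^2=O(D)$, so also $\mathbf P(V<-1)\to0$. By (a) and (b), the right side of Eq. (15) is thus

$$
(1+o(1))\,Dr_*e^{\chi*x(t)}.
$$

Let $I=[s_1,s_2]$. Integrating Eq. (15) over $[s_1,s_2+\epsilon]$ bounds $\Lambda(I)$ from above, and integrating over $[s_1+\epsilon,s_2]$ bounds it from below. By Eq. (16), terms with $t-s\ge\epsilon$ contribute $o(Dr_*)$. Letting $D\to0$ and then $\epsilon\to0$ proves Eq. (14).

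For the LIF cell, Eq. (14) is the first part of Eq. (6). For the delayed cell, return to the original unit of time. A charging period that ends at $s$ produces a spike at $s+\zeta$, where $\zeta$ lies stochastically between $\zeta_b$ and $\zeta_{-b}$. The probability that this spike falls in $I$ tends uniformly to $\int_I\chi(t-s)\,dt$. By the second moment bound, it is at most $C/(1+\operatorname{dist}(s,I)^2)$. Integrating against $\Lambda/r$ and using Eq. (14) gives

$$
\int_I\Big(\frac{R_+[x]}r-\chi*e^{\chi_a*x}\Big)dt\to0
$$

uniformly. If $x$ has Lipschitz constant at most $b$, then $|e^{\chi_a*x}-e^x|\le abe^b$. Choose $a\le\delta/2$ with $abe^b\le\delta/2$, and then take $D$ small.

It remains to equalize the rates. The rate of the LIF cell with $a=1$ is positive and continuous in its noise intensity, and tends to zero with it. We can therefore choose this intensity so that the two rates agree, and it tends to zero with $r$. By Eq. (13), this LIF cell is eventually $\delta$-matched. ∎

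**Proof of Theorem 3.** The inequalities $Q_{\rm lin}<Q_-<Q_+$ follow from strict convexity of the exponential. For a $\delta$-matched cell, Plancherel's theorem gives

$$
\|A*y/r-\chi*y\|_2\le\delta\|y\|_2 .
$$

Use this with $y=Wh$ and $y=e^{Wh}-1$ in Eq. (5). For the lower bound, also use $e^z\ge e^{z_0}(1+z-z_0)$ with $z_0=W\chi*h$. For small $\delta$ we obtain

$$
Q_--C\delta\le Q\le Q_++C\sqrt\delta\log(1/\delta).
$$

The two cells of Theorem 2 have $Q=Q_\pm+O(\delta)$ and the same rate. Any $P(r)$ is therefore wrong by at least $\frac12(Q_+-Q_-)-O(\delta)$ for one of them. The midpoint attains this error in the limit.

For $T=\infty$, expansion in $W$ gives

$$
Q_+-Q_{\rm lin}\sim\frac{W^2}2\|h\|_2^2,\qquad Q_+-Q_-\sim\frac{W^2}2\big(\|h\|_2^2-\|\chi*h\|_2^2\big).
$$

Here $\|h\|_2^2=1/(4\tau_S)$, and

$$
\|h\|_2^2-\|\chi*h\|_2^2=\frac1{2\pi}\int_{\mathbb R}\frac{\omega^2\,d\omega}{(1+\omega^2)(1+\tau_S^2\omega^2)^2}=\frac1{4\tau_S(1+\tau_S)^2}.
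$$

This proves Eq. (7). ∎

**Proof of Theorem 4.** We choose parameters $\gamma\le1$, $n$, $\ell$ and $\delta'\le\delta$, in this order. Take the cells of Theorem 2 at precision $\delta'$. Use delayed cells as excitatory relays and LIF cells as inhibitory relays. Set

$$
T=n\ell,\qquad M=\lceil\gamma/r^2\rceil .
$$

The target has reset $0$, threshold $1$ and noise intensity $1/T$. Each relay spike adds $\pm\gamma h/(Mr)$ to its drift. This input is bounded because the relays are refractory, so we can add a constant drift $\mu_0$ that keeps the total at least $1$.

*The interaction matrix.* For a perfect integrator with drift $m>0$ and noise intensity $D$, we have $u=e^{k(v-1)}$, where $Dk^2+mk=i\omega$ and $\operatorname{Re}k\ge0$. The computation behind Eq. (9) gives the response to drift as $m/(m+Dk)$, which has modulus at most $1$.

The relays operate at $\mu=W\nu$. They have $|\tilde A|\le2r$ when $\ell$ is large and $\delta'$ is small. The matrix $\tilde{\mathbf K}$ consists of one column and one row, which act on orthogonal subspaces and have orthogonal ranges. If $r^2\le\gamma$, then

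$$
\|\tilde{\mathbf K}\|_2\le\sqrt{2M}\,\max\Big(2r|W|,\frac\gamma{Mr}\Big)\le\max\big(4|W|,\sqrt2\big)\sqrt\gamma .
$$

Choose $\gamma$ so that this is at most $\delta$.

*The mean drive to the target.* Let $t_j$ be the source spikes, $N_s$ their number in $[0,T]$, and $x=W\sum_jh(\cdot-t_j)$. Define

$$
X=\int_0^Th*\big(\chi*e^x-e^{\chi*x}\big)\,dt,\qquad k_0=\chi*e^{Wh}-e^{W\chi*h},\qquad \Delta=\int k_0\,dt>0 .
$$

The kernel $k_0$ decays exponentially. Since source spikes are at least $\ell$ apart,

$$
\chi*e^x-e^{\chi*x}=\sum_jk_0(\cdot-t_j)+O(e^{-\kappa\ell})
$$

uniformly in time. Hence $|X-\Delta N_s|\le C+CTe^{-\kappa\ell}$. The first term accounts for the two ends of the window, and $C$ depends only on $W$ and $\tau_S$. Given $n$, take $\ell$ so large that $Te^{-\kappa\ell}\le1$.

*Fluctuations of the relays.* Let $\gamma X_M$ be the integral of the target's synaptic input over $[0,T]$. Each relay contributes $\pm(Mr)^{-1}\int\varphi\,dN$ to $X_M$, where $\varphi(s)=\int_0^Th(t-s)\,dt$. Both $\varphi$ and its derivative decay exponentially. Equation (6), with integration by parts on unit intervals, gives

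$$
\big|\mathbf E[X_M\mid x]-X\big|\le C_T\delta'.
$$

Each $\int\varphi\,dN$ lies in $[0,C_T]$ and has conditional mean at most $C_Tr$. The relays are independent given $x$, so

$$
\operatorname{var}(X_M\mid x)\le \frac{C_T}{Mr}\le \frac{C_T\delta'}{\gamma}.
$$

Take $\delta'$ so small that $\|X_M-X\|_{L^2}\le1$.

*The correlation.* Integrating the target's voltage equation shows that its spike count is

$$
\mu_0T+\gamma X_M+\sqrt{2/T}\,B_T-(V_T-V_0).
$$

Its voltage is at most $1$. The negative part of the voltage is dominated by a reflected Brownian motion with unit restoring drift and noise intensity at most $1$. The target count therefore equals

$$
\mu_0T+\gamma\Delta N_s+\mathcal E,\qquad \|\mathcal E\|_{L^2}\le C,
$$

where $C$ depends only on $W$ and $\tau_S$.

The law of $N_s$ depends on $n$ but not on $\ell$. Its variance tends to infinity with $n$, because the source is a renewal process whose intervals have finite, positive variance. Thus $\rho(T)>1-\delta$ for large $n$. Exchanging the relay types replaces $\Delta$ by $-\Delta$ and leaves every estimate unchanged. ∎
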